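# THE CRITICAL ORDER OF EXCITATION FOR CLOSED LOOP IDENTIFICATION OF STRUCTURED NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a known rational linear system connected to unknown static nonlinearities with bounded, measurable inputs. Block $i$ has $p_i$ inputs, vanishes at the origin, and has Sobolev smoothness $s_i>1+p_i/2$. The noise-whitened transfer matrix $H$ from the blocks to the output is stable and has no zero column. An experiment is called $q$-exciting if no nonzero nonlinearity has a $q$-summable response through $H$. In open loop, $q=2$ suffices for consistency. We determine which $q$ suffice under feedback. Let $q_*=2+\max p_i/s_i$, the maximum being over the blocks that appear in a null vector of $H$ on the unit circle, and let $q_*=0$ if there are none. For martingale difference noise of bounded conditional variance, one estimator converges uniformly with probability 1 whenever $q>q_*$, however slowly the excitation accumulates. Conversely, if $q_*>0$, the noise is white Gaussian, and the input can assign the arguments of the nonlinearities, then some $q_*$-exciting feedback law admits no consistent estimator.

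**Keywords:** nonlinear system identification, closed loop, persistence of excitation, kernel, consistency

## 1. INTRODUCTION

Every consistency theorem in system identification assumes that the experiment reveals enough about the system. It is important to know how weak this assumption can be, particularly in closed loop, where excitation is paid for in control performance. We study this question for interconnections of a known linear system and unknown static nonlinear maps.

For these systems, a kernel based estimator was analyzed in (Hsu *et al.*, 2006); see also (Hsu *et al.*, 2008; Novara *et al.*, 2011). Persistence of excitation is defined there relative to the model structure: no nonzero nonlinearity may have a response of zero average power. The convergence theorem also takes the noise to be independent of the inputs to the nonlinearities, which excludes noise that circulates in a feedback loop. We keep the form of this definition and ask how far "zero average power" can be weakened when feedback is allowed.

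In open loop the answer is classical: infinite energy is the right condition (Lai *et al.*, 1979; Wu, 1981; Li, 1984). The standard closed loop conditions require energy to grow at a certain rate. For finitely many parameters, Lai and Wei (1982) require $\log\lambda_{\max}=o(\lambda_{\min})$ of the information matrix, and show that least squares can fail otherwise. For kernel models, self-normalized bounds (Abbasi-Yadkori *et al.*, 2011; Whitehouse *et al.*, 2023) become informative when the energy outgrows an information gain, which is polynomial in the sample size for Sobolev kernels. Lower bounds for adaptive designs (Khamaru *et al.*, 2021; Lattimore, 2023) concern accuracy at a finite horizon. They do not decide whether a given interconnection can be identified from an infinite record.

We replace zero average power by $q$-summability and find the exact critical exponent. Under the assumptions summarized in the abstract, the answer is governed by the zeros of $H$ on the unit circle (Theorem 3).

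1. If $H$ has full column rank on the circle, infinite energy is sufficient under every feedback law.
2. Otherwise, $q$-excitation is sufficient exactly when $q>2+\max p_i/s_i$, and only the blocks involved in a zero direction enter the maximum. This case includes every structure with more nonlinear blocks than outputs.

The positive results require no growth rate. The negative result applies to all estimators, including those that know the feedback law. We also give a sufficient condition for any continuous kernel (Theorem 1) and, under a small gain condition, one that does not need measurability (Theorem 5).

### NOTATION

| | |
|---|---|
| $\mathcal L$, $\mathcal N^{true}$ | known linear system, true nonlinearity |
| $m$, $p_i$ | number of blocks, number of inputs to block $i$ |
| $\Omega^{[i]}$, $\Omega$ | $[-1,1]^{p_i}$, and the product of these cubes |
| $\mathbb K$, $\Vert\cdot\Vert_K$ | Hilbert space of structured nonlinearities, and its norm |
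| $\vert\cdot\vert$, $\Vert\cdot\Vert_\infty$ | Euclidean norm, uniform norm on $\Omega$ |
| $h_n$, $h_n^{[i]}$ | impulse response of $H$, and its $i$th column |
| $\kappa$ | $\sum_n\Vert h_n\Vert$ |
| $d_i$ | first index with $h^{[i]}_{d_i}\ne0$ |
| $x_+$, $[x]_k$ | $\max(x,0)$, and $x$ clipped to $[-k,k]$ |
| TV, KL | total variation distance, relative entropy |

## 2. PROBLEM FORMULATION

We use the linear fractional model structure of (Hsu *et al.*, 2006),
$$y=\mathcal L_{yu}u+\mathcal L_{ye}e+\mathcal L_{yw}w,\qquad z=\mathcal L_{zu}u+\mathcal L_{ze}e+\mathcal L_{zw}w,\qquad w_t=\mathcal N^{true}(z_t).$$
The signals $u$ and $y$ are observed, and all signals vanish for $t\le0$. A structured nonlinearity has the form $g(z)=(g^{[1]}(z^{[1]}),\dots,g^{[m]}(z^{[m]}))$ with scalar-valued blocks. Put
$$H=\mathcal L_{ye}^{-1}\mathcal L_{yw},\qquad R=\mathcal L_{zw}-\mathcal L_{ze}H,\qquad \tilde y=\mathcal L_{ye}^{-1}(y-\mathcal L_{yu}u).$$
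Then
$$\tilde y=Hw+e,\qquad z=\mathcal L_{zu}u+\mathcal L_{ze}\tilde y+Rw. \tag{1}$$

**Definition 1.** The signal $z$ is *measurable* if $R=0$.

In that case $z$ can be computed from the data, and so can the *response* of any candidate $g$,
$$F_t(g)=\sum_{n=0}^{t-1}h_n\,g(z_{t-n}).$$

**Definition 2.** Let $0<q<\infty$. The signal $z$ is *$q$-exciting* if
$$\sum_{t=1}^\infty|F_t(g)|^q=\infty\qquad\text{for every }0\ne g\in\mathbb K .$$
It is *$\infty$-exciting* if $F_t(g)\not\to0$ for every such $g$.

Responses are bounded, so the condition becomes stronger as $q$ increases. The average power condition of (Hsu *et al.*, 2006) implies $\infty$-excitation.

## 3. ASSUMPTIONS

Our results draw on the following assumptions.

**A.1** $\mathcal L$ is known, causal and rational. $\mathcal L_{ze}$ and $\mathcal L_{zw}$ are strictly causal, and $\mathcal L_{ye}$ has a causal inverse. $H$ is stable and has no zero column.

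**A.2** $z_t\in\Omega$ for all $t$, and $\mathcal N^{true}\in\mathbb K=\bigoplus_i\mathbb K_i$. Each $\mathbb K_i$ is a reproducing kernel Hilbert space on $\Omega^{[i]}$ with a continuous kernel.

**A.3** For some filtration $(\mathcal F_t)$, $e_t$ is $\mathcal F_t$-measurable and $u_t$ is $\mathcal F_{t-1}$-measurable. Moreover $\mathbf E[e_t\mid\mathcal F_{t-1}]=0$ and $\mathbf E[|e_t|^2\mid\mathcal F_{t-1}]\le\sigma^2$ for an unknown constant $\sigma$.

**A.4** $z$ is measurable.

**A.5** $\mathbb K_i=\{g\in W^{s_i}(\Omega^{[i]}):g(0)=0\}$, where $W^s$ is the $L^2$ Sobolev space and $s_i>p_i/2$.

Assumption A.3 allows any causal feedback law, known or unknown. The normalization in A.5 removes constant offsets. The negative result also uses the following.

**C.1** $s_i>1+p_i/2$, so that the members of $\mathbb K$ are continuously differentiable.

**C.2** $\mathcal L_{zu}$ has a causal right inverse.

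**C.3** The $e_t$ are independent $N(0,I)$ vectors.

By (1), A.4 and C.2, any rule that selects $z_t$ from $\tilde y_1,\dots,\tilde y_{t-1}$ is realized by a feedback law for $u$.

Under A.2, closed balls of $\mathbb K$ are equicontinuous and weakly compact, hence compact in the uniform norm. For $I\subseteq\{1,\dots,m\}$, let $\mathbb B_I$ consist of the $g$ with $\|g\|_K\le1$ and $g^{[i]}=0$ for $i\notin I$. Let $\mathcal E_I(\delta)$ be the logarithm of the smallest size of a uniform $\delta$-net of $\mathbb B_I$. The unit ball of $W^s([-1,1]^p)$, $s>p/2$, has uniform entropy $O(\delta^{-p/s})$ (Birman and Solomjak, 1967). Thus A.5 gives
$$\mathcal E_I(\delta)=O(\delta^{-\alpha}),\qquad \alpha=\max_{i\in I}p_i/s_i. \tag{2}$$

## 4. A CLASS OF COST FUNCTIONS

We retain the kernel norm as a measure of complexity, but replace the least squares cost. Our estimators have the form
$$\hat{\mathcal N}_L\in\arg\min_{g\in\mathbb S}\ J_L(g)+\|g\|_K^2. \tag{3}$$
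Here $\mathbb S=\mathbb K$, except in Section 7.2, where $\mathbb S$ is a uniformly compact subset containing $\mathcal N^{true}$.

**Lemma 1.** Let $0\le J_1\le J_2\le\cdots$ be continuous in the uniform norm. Suppose that $J_L(\mathcal N^{true})$ is bounded and that $J_L(g)\to\infty$ for every other $g\in\mathbb S$. Then minimizers exist, and every choice of them satisfies $\|\hat{\mathcal N}_L-\mathcal N^{true}\|_\infty\to0$.

*Proof.* The sublevel sets in (3) are compact, so minimizers exist. At the level $\sup_LJ_L(\mathcal N^{true})+\|\mathcal N^{true}\|_K^2$, these sets contain $\hat{\mathcal N}_L$ and decrease to $\{\mathcal N^{true}\}$. Their diameters therefore tend to zero. ∎

Let $\hat y_t(g)$ be an $\mathcal F_{t-1}$-measurable predictor, continuous in $g$ for the uniform norm. Suppose that $\tilde y_t=\hat y_t(\mathcal N^{true})+e_t$ and that $\hat y(\mathcal N^{true})$ is bounded by a constant. Under A.4 we take $\hat y=F$.

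Let $v^1,v^2,\dots$ be *instruments*, that is, sequences for which $v^j_t$ is $\mathcal F_{t-1}$-measurable. Give them weights $\lambda_j\ge1$ with $\sum_je^{-\lambda_j}<\infty$. Define
$$S^{j,k}_n(g)=\frac1{k^2\lambda_j}\sum_{t=1}^n\Big([v^j_t\cdot\tilde y_t]_k-v^j_t\cdot\hat y_t(g)-\tfrac12|v_t^j|^2\Big),$$
$$J_L(g)=\min_{k_0\ge1}\Big\{k_0+\max_{j,n\le L,\ k_0\le k\le L}S_n^{j,k}(g)_+\Big\}. \tag{4}$$
All indices are positive integers, and an empty maximum is zero. The cost is continuous in $g$ and nondecreasing in $L$.

**Definition 3.** An instrument $v$ is *aligned* with a sequence $F$ if $v_t\cdot F_t\ge|v_t|^2$ for all $t$.

**Lemma 2.** Under A.3, the following hold on one event of probability 1.

1. $J_L(\mathcal N^{true})$ is bounded.
2. $J_L(g)\to\infty$ for every $g$ such that $\sup_j\lambda_j^{-1}\sum_t|v^j_t|^2=\infty$, the supremum being over the instruments aligned with $\hat y(\mathcal N^{true})-\hat y(g)$.

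*Proof.* Let the constant $B$ bound $\mathbf E[|\tilde y_t|^2\mid\mathcal F_{t-1}]$. Fix $v=v^j$ and $k\ge3B$, and put $X_t=[v_t\cdot\tilde y_t]_k$. Since $|x-[x]_k|\le x^2/(4k)$, the conditional mean of $X_t$ is within $B|v_t|^2/(4k)$ of $v_t\cdot\hat y_t(\mathcal N^{true})$.

The conditionally centered variable $\bar X_t$ is bounded by $2k$ and has conditional variance at most $B|v_t|^2$. As $e^x\le1+x+x^2$ for $|x|\le1$, both processes
$$\exp\sum_{t\le n}\Big(\pm\frac{\bar X_t}{2k}-\frac{B|v_t|^2}{4k^2}\Big)$$
are supermartingales. By the maximal inequality, with probability at least $1-2e^{-x}$,
$$\Big|\sum_{t\le n}\big(X_t-v_t\cdot\hat y_t(\mathcal N^{true})\big)\Big|\le\frac14\sum_{t\le n}|v_t|^2+2kx\qquad\text{for all }n .$$
Take $x=\lambda_j+k+M$, sum the failure probabilities over $j$ and $k$, and let $M\to\infty$. Almost surely there is a finite $W$ such that the bound holds for all $j$, $n$ and $k\ge3B$, with $Wk^2\lambda_j$ in place of $2kx$.

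For these $k$ we obtain $S^{j,k}_n(\mathcal N^{true})\le W$, which proves the first claim. For an aligned instrument we obtain
$$S_n^{j,k}(g)\ge\frac1{4k^2\lambda_j}\sum_{t\le n}|v_t^j|^2-W .$$
Hence the maximum in (4) diverges for each fixed $k_0$. Only finitely many $k_0$ lie below any given level, so $J_L(g)\to\infty$. ∎

To obtain aligned instruments we use the dead zone $D_\delta(x)=(1-\delta/|x|)_+x$, with $D_\delta(0)=0$. Dead zones are usually applied to the prediction error (Peterson and Narendra, 1982). Here the dead zone is applied to the instrument, so that an approximate instrument stays aligned for all time. The weights $\lambda_j$ act as code lengths, as in (Barron and Cover, 1991).

**Lemma 3.** Let $F$ be a bounded sequence.

1. If $|F_t-F'_t|\le\delta$ for all $t$, then $v_t=D_\delta(F'_t)$ is aligned with $F$, and $|v_t|\ge(|F_t|-2\delta)_+$.
2. If $\sum_t(|F_t|-c2^{-l})_+^2=O(2^{\alpha l})$ for some $c,\alpha>0$, then $F\in\ell^q$ for every $q>2+\alpha$.

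*Proof.* We have $v_t\cdot F_t\ge|v_t|(|F'_t|-\delta)=|v_t|^2$, and the lower bound on $|v_t|$ is immediate. In the second claim, the number of $t$ with $|F_t|>2c2^{-l}$ is $O(2^{(2+\alpha)l})$. Summing over dyadic levels gives the result. ∎

## 5. MASKABLE BLOCKS

We now identify the blocks whose outputs can move without being seen in $\tilde y$. Write $H(e^{\mathrm i\omega})=\sum_nh_ne^{-\mathrm i\omega n}$.

**Definition 4.** Block $i$ is *maskable* if $H(e^{\mathrm i\omega})a=0$ for some real $\omega$ and some $a\in\mathbf C^m$ with $a_i\ne0$. Let $\mathcal A$ be the set of maskable blocks. Under A.5, the *critical order* is
$$q_*=2+\max_{i\in\mathcal A}\frac{p_i}{s_i}\quad\text{if }\mathcal A\neq\emptyset,\qquad q_*=0\quad\text{if }\mathcal A=\emptyset .$$

Maskability is decided by a finite test. Append the $i$th unit row to $H$ and check whether the normal rank increases. If it does not, repeat the rank comparison at the finitely many frequencies where $H$ loses rank.

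**Lemma 4.** Let A.1 hold. If $w$ is bounded and $(Hw)_t\to0$, then $w_t^{[i]}\to0$ for every $i\notin\mathcal A$.

*Proof.* Otherwise, a pointwise limit of shifts of $w$ is a bounded two-sided sequence $r$ with $Hr=0$ and $r^{[i]}\ne0$.

Appending the $i$th unit row does not increase the rank of $H$ anywhere on the circle. That row is therefore a rational combination of the rows of $H$. Clearing denominators shows that $r^{[i]}$ satisfies a nontrivial linear recurrence with constant coefficients. Being bounded and two-sided, it is a finite sum $\sum_kc_ke^{\mathrm i\omega_kt}$ with distinct frequencies.

Any limit point $a$ of $T^{-1}\sum_{t=1}^Te^{-\mathrm i\omega_kt}r_t$ satisfies $H(e^{\mathrm i\omega_k})a=0$ and $a_i=c_k$. Hence every $c_k$ is zero, a contradiction. ∎

Now suppose that block 1 is maskable. Fix $\omega$ and $a$ with $H(e^{\mathrm i\omega})a=0$ and $a_1=1$, choosing $a$ of minimal support for this $\omega$. Let $Z$ be the space of bounded real two-sided sequences $r$ with $Hr=0$ and with $r^{[i]}=0$ whenever $a_i=0$. Put
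$$Z_a=\{r\in Z:\ |r^{[i]}_t|\le|a_i|\text{ for all }i,t\}.$$
This set is shift invariant, and it is compact and metrizable under pointwise convergence. For complex $|c|\le1$ it contains the sinusoid
$$r(c)_t=\operatorname{Re}(c\,a\,e^{\mathrm i\omega t}).$$

Like the identifiability test in (Hsu *et al.*, 2006), the next lemma reduces a nonlinear ambiguity to a linear one.

**Lemma 5.** Let each $\varphi_i$ be continuous on $[-|a_i|,|a_i|]$ and continuously differentiable in its interior, with $\varphi_i(0)=0$. Let $\varphi$ act componentwise. If $H\varphi(r)=0$ for all $r\in Z_a$ and $\varphi_1=0$, then $\varphi=0$.

*Proof.* Fix $|c|<1$. Let $X_t$ be the diagonal matrix with entries $\varphi_i'(r(c)^{[i]}_t)$, the entry being zero if $a_i=0$. For $r\in Z$ and small real $\theta$, the sequence $r(c)+\theta r$ lies in $Z_a$. Differentiating at $\theta=0$ gives $H(Xr)=0$. Thus $XZ\subseteq Z$, and so $X^2Z\subseteq Z$. Applying this to the real and imaginary parts of $ae^{\mathrm i\omega t}$ gives
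$$\sum_nh_ne^{-\mathrm i\omega n}X_{t-n}^2\,a=0\qquad\text{for all }t .$$

The matrix $X_t^2$ is a continuous function of $e^{\mathrm i\omega t}$. Its time average $\bar X$ therefore exists, and $\bar X_{ii}>0$ whenever $(X_0)_{ii}\ne0$. Averaging the last display gives $H(e^{\mathrm i\omega})\bar Xa=0$.

We have $\bar X_{11}=0$. If $\bar X_{ii}>0$, then $a-\bar Xa/\bar X_{ii}$ is a null vector with first entry 1 and smaller support, which is impossible. Hence $\varphi_i'(\operatorname{Re}(ca_i))=0$ whenever $a_i\ne0$ and $|c|<1$. ∎

## 6. PERSISTENCE OF EXCITATION

We can now specify the estimator. For each $I\subseteq\{1,\dots,m\}$, each $l\ge1$, and each $g$ in a minimal $2^{-l}$-net of $\mathbb B_I$, take the instrument and weight
$$v_t=D_{\kappa2^{-l}}(F_t(g)),\qquad\lambda=l+\mathcal E_I(2^{-l}). \tag{5}$$
Enumerate them in any order. The weights satisfy $\sum e^{-\lambda}\le2^m\sum_le^{-l}$. The resulting estimator (3)–(5) uses no knowledge of the feedback law, the noise level, $\|\mathcal N^{true}\|_K$, or $q$.

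**Theorem 1.** Let A.1–A.4 hold. Outside an event of probability zero, the estimator (3)–(5) converges uniformly to $\mathcal N^{true}$ whenever
$$\sup_{l\ge1}\ \frac{\sum_t\big(|F_t(g)|-2\kappa2^{-l}\big)_+^2}{l+\mathcal E_{I(g)}(2^{-l})}=\infty \tag{6}$$
for every $g$ with $0<\|g\|_K\le1$. Here $I(g)=\{i:g^{[i]}\ne0\}$.

*Proof.* Let $g'\ne\mathcal N^{true}$. Write $\mathcal N^{true}-g'=bg$ with $b\ge1$ and $\|g\|_K\le1$. For each $l$, the net of $\mathbb B_{I(g)}$ contains a point whose response is within $\kappa2^{-l}$ of $F(g)$ at all times. By Lemma 3, its instrument is aligned with $F(g)$, hence with $bF(g)$, and has energy at least the numerator in (6). Lemmas 2 and 1 now apply. ∎

**Lemma 6.** For a given $g$, each of the following implies (6).

1. $F_t(g)\not\to0$.
2. $\mathcal E_{I(g)}(\delta)=O(\delta^{-\alpha})$ with $\alpha>0$, and $F(g)\notin\ell^q$ for some $q>2+\alpha$.
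3. The same entropy bound holds, and $\limsup_LL^{-\alpha/(2+\alpha)}\sum_{t\le L}|F_t(g)|^2=\infty$.

*Proof.* In the first case the numerator is infinite for large $l$. The second case follows from Lemma 3. In the third, use $(x-\delta)_+^2\ge x^2/2-\delta^2$ for $x\ge0$, with $2^{-l}$ of order $L^{-1/(2+\alpha)}$. ∎

Thus $\infty$-excitation suffices for every continuous kernel. The Gaussian kernel has polylogarithmic entropy (Zhou, 2002), so for it every $q>2$ suffices. The third case shows that (6) also covers conditions of polynomial energy growth.

### 6.1 *A Sparse Exciting Signal*

The following is a thinned version of the impulse signal in (Hsu *et al.*, 2006).

**Example 1.** Assume A.1 and A.5. Let $(i_n,x_n)$ run through a countable dense set of pairs with $x_n\in\Omega^{[i_n]}$, visiting each infinitely often. Choose times $t_n$ with $t_{n+1}-t_n\to\infty$. Let $z$ be zero except that $z^{[i_n]}_{t_n}=x_n$. Then
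$$F_{t_n+d_{i_n}}(g)=h^{[i_n]}_{d_{i_n}}\,g^{[i_n]}(x_n)+o(1).$$
Hence $z$ is $\infty$-exciting, and it remains so after any finite initial segment. Every response has zero average power, and its energy can be made to grow as slowly as desired.

### 6.2 *An Exciting Experiment That Cannot Identify the System*

Let $P_g$ denote the law of the entire data record when $\mathcal N^{true}=g$.

**Theorem 2.** Let A.1, A.4, A.5 and C.1–C.3 hold, and let $\mathcal A\ne\emptyset$. There is a $\rho<\infty$ with the following property. For every $\eta>0$, there exist a deterministic feedback law and a probability measure $\pi$ on $\{g:\|g\|_K\le\rho,\ \|g\|_\infty\ge1\}$ such that:

1. for every data record, $z$ stays in $\Omega$ and is $q_*$-exciting;
2. $\mathrm{TV}\big(P_0,\int P_g\,d\pi(g)\big)\le\eta$.

The idea of choosing inputs from the current estimate so as to mislead it appears in (Lai and Wei, 1982; Khamaru *et al.*, 2021; Lattimore, 2023). Here it must be carried out through $H$, at infinitely many points, while exciting every $g\in\mathbb K$. A slowly modulated null sinusoid allows the controller to compare two values of a maskable block almost invisibly. The controller adjusts one value to match its current estimate of the other, and the fluctuations of that estimate supply the excitation.

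*Proof.* Number the blocks so that block 1 attains the maximum in Definition 4. Write $p=p_1$, $s=s_1$ and $q=q_*=2+p/s$. Take $a$, $Z_a$ and $r(c)$ from Section 5. Let $\gamma^2=\sum_n|h^{[1]}_n|^2$, and fix $0<\epsilon\le\min(1/2,1/\gamma)$. Constants $C$ do not depend on $\epsilon$.

*Step 1: The alternatives.* Let $x^1$ denote the first coordinate of $x$. Define
$$f_0^{[i]}(x)=|a_i|\sin(2\pi x^1),\qquad \zeta_i(b)=\Big(\frac{\arcsin(b/|a_i|)}{2\pi},0,\dots,0\Big)\quad(|b|\le|a_i|),$$
with $\zeta_i(0)=0$ if $a_i=0$.

Let $U=(1/4,3/4)^p$. Generation $l\ge1$ consists of the $2^{lp}$ open dyadic subcubes of $U$ of side $2^{-l-1}$. List their centers $x_1,x_2,\dots$ generation by generation. Take a smooth $\psi$ supported in $(-1/2,1/2)^p$, with $0\le\psi\le1$ and $\psi(0)=1$. For $x_j$ in generation $l$, put
$$b_j(x)=\epsilon\,l^{-s/p}2^{-ls}\cos^2(2\pi x^1)\,\psi\big(2^{l+1}(x-x_j)\big),\qquad\delta_j=b_j(x_j)>0 .$$
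A center lies in no later cube, so $b_k(x_j)=0$ for $k>j$. Also,
$$\sum_j\delta_j^2\le C\epsilon^2,\qquad \sum_{j:\,x_j\in O}\delta_j^{p/s}=\infty\quad\text{for every dyadic cube }O\subseteq U. \tag{7}$$
The first bound uses $2s>p$. In the second sum, each sufficiently late generation $l$ contributes at least a constant times $1/l$.

For $\xi\in[-1,1]^{\mathbf N}$, let $f_\xi$ be $f_0$ with $\sum_j\xi_jb_j$ added to its first block. The added term is at most $\frac12\cos^2(2\pi x^1)$ in modulus and vanishes outside $U$. Hence
$$|f_\xi^{[1]}|\le1,\qquad f^{[i]}_\xi(\zeta_i(b))=b,\qquad\|f_\xi\|_\infty\ge1 .$$

To bound $\|f_\xi\|_K$, let $\Psi_l$ be the contribution of generation $l$ without the factor $\epsilon\cos^2(2\pi x^1)$. Its terms have disjoint supports, so
$$\|\Psi_l\|_{W^k(\mathbf R^p)}\le C_k\,l^{-s/p}2^{l(k-s)}$$
for integers $k\ge0$, and by interpolation for real $k\ge0$. For $l\le l'$, the Fourier form of the inner product gives
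$$|\langle\Psi_l,\Psi_{l'}\rangle_{W^s}|\le\|\Psi_l\|_{W^{s+1}}\|\Psi_{l'}\|_{W^{s-1}}\le C(ll')^{-s/p}2^{-(l'-l)} .$$
This is summable over $l\le l'$, since $2s/p>1$. Multiplication by $\cos^2(2\pi x^1)$ is bounded on $W^s$. Thus $\|f_\xi\|_K\le\rho$, with $\rho$ independent of $\xi$ and $\epsilon$.

Let $\pi$ be the law of $f_\xi$ when the $\xi_j$ are independent uniform signs.

*Step 2: Trials.* Let $\chi$ equal 1 on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. A *run* with reference $r\in Z_a$ and scale $T$ occupies local times $-2T\le t\le2T$ and applies
$$z_t=\zeta\big(\chi(t/T)\,r_t\big).$$
Under any $f_\xi$, the run produces $w_t=\chi(t/T)r_t$. Since $Hr=0$, the response to this pulse is
$$\sum_nh_n\big(\chi((t-n)/T)-\chi(t/T)\big)r_{t-n}.$$
Its $\ell^2$ norm over all time is at most
$$|a|\sum_n\|h_n\|\,n\sqrt{2/T}=CT^{-1/2}. \tag{8}$$

A *trial* $(r,i,x)$ consists of two consecutive copies of the run. In the second copy, $z^{[i]}$ is replaced by $x$ at local time 0. We call that instant the *probe*.

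Call a triple *silent* if $r_0^{[i]}=f_0^{[i]}(x)$ and, when $i=1$, $x\notin U$. Its probe does not change $w$ under any $f_\xi$. Every $r\in Z_a$ belongs to a silent triple, namely $(r,1,\zeta_1(r_0^{[1]}))$. So does every pair $(i,x)$ other than those with $i=1$ and $x\in U$: take $r=r(f_0^{[i]}(x)/a_i)$, or $r=0$ if $a_i=0$.

Fix a list in which each member of a countable dense set of silent triples occurs infinitely often.

*Step 3: The feedback law.* Choose integers $\nu_j>4/(\gamma\delta_j)^2$ such that
$$\sum_{n\ge\nu_j}\exp(2-n\gamma^2\delta_j^2/8)\le\epsilon2^{-j}. \tag{9}$$
Then choose $T_j\ge\max_id_i$ such that
$$(2\nu_j+1)T_j^{-1/2}\le\epsilon2^{-j},\qquad\gamma_j:=\Big(\sum_{n\le T_j}|h_n^{[1]}|^2\Big)^{1/2}\ge\gamma/2. \tag{10}$$
Put $\beta_j=\gamma_j\delta_j$, so that $\beta_j\le1/2$.

The experiment proceeds in stages, and stage $j$ uses scale $T_j$. It begins with the $j$th silent trial on the list. It continues with $2\nu_j$ adaptive trials and ends with a decision $\hat\xi_j\in\{-1,1\}$.

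Starting from $\Lambda_0=0$, adaptive trial $n=0,\dots,2\nu_j-1$ is $(r(c_n),1,x_j)$, where
$$\mu_n=\tanh\Lambda_n,\qquad c_n=f_0^{[1]}(x_j)+\sum_{k<j}\hat\xi_kb_k(x_j)+\mu_n\delta_j .$$
Step 1 shows that $|c_n|\le1$. With $\tau$ the time of the probe, the controller computes
$$Y_n=\gamma_j^{-1}\sum_{t=0}^{T_j}h_t^{[1]}\cdot\tilde y_{\tau+t},\qquad\Lambda_{n+1}=\Lambda_n+\beta_j(Y_n+\beta_j\mu_n).$$
The decision is the sign of $\Lambda_{2\nu_j}$, with ties resolved as $+1$. The windows $[\tau,\tau+T_j]$ are deterministic and disjoint, and each ends within its own trial.

*Step 4: An ideal law for the data.* Define a joint law $Q$ of $(\xi,\tilde y)$ as follows. The $\xi_j$ are independent uniform signs. The output is standard Gaussian noise plus an *ideal mean*. This mean is $\delta_j(\xi_j-\mu_n)h^{[1]}_{t-\tau}$ in the window of an adaptive trial, and zero elsewhere. In stage $j$, writing $\beta=\beta_j$, we then have
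$$Y_n=\beta(\xi_j-\mu_n)+E_n,\qquad\Lambda_n=n\beta^2\xi_j+\beta\sum_{k<n}E_k,$$
with independent standard normal $E_n$. It follows that $\mu_n$ is the posterior mean of $\xi_j$, and that
$$\mathbf E_Q\,e^{-\xi_j\Lambda_n}=e^{-n\beta^2/2}. \tag{11}$$

Call stage $j$ *good* if both of the following hold:

- $|\Lambda_n|\le1$ for $0\le n\le1/(16\beta^2)$;
- $\xi_j\Lambda_n>2$ for $\nu_j\le n\le2\nu_j$.

The first fails with probability at most $1/4$, by Kolmogorov's inequality. The second fails with probability at most $\epsilon2^{-j}$, by (9) and (11). In particular, the $Q$-probability of any wrong decision is at most $\epsilon$.

Stages are good independently, each with probability at least $1/2$. By (7), $Q$-almost surely,
$$\sum_{j\text{ good}:\ x_j\in O}\delta_j^{p/s}=\infty\qquad\text{for every dyadic cube }O\subseteq U. \tag{12}$$

*Step 5: Indistinguishability.* We first compare the data marginal of $Q$ with $P_0$. Make an orthogonal change of coordinates in each window so that $Y_n$ is one coordinate. Under both laws, all other coordinates are standard Gaussian and independent of the $Y_n$.

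Given the past, the density of $Y_n$ under $Q$, relative to $N(0,1)$, is the posterior average of $\exp(\beta\Delta Y_n-\beta^2\Delta^2/2)$, where $\Delta=\xi_j-\mu_n$. Let $\Delta'$ be an independent posterior copy of $\Delta$. Since $\Delta$ is centered and $|\beta^2\Delta\Delta'|\le1$, the second moment of this density is
$$\mathbf E\,e^{\beta^2\Delta\Delta'}\le1+\beta^4(1-\mu_n^2)^2 .$$
The conditional relative entropy is therefore at most $\beta^4(1-\mu_n^2)$. The posterior mean minimizes mean square error, so (11) gives
$$\mathbf E_Q(1-\mu_n^2)\le4\,Q(\xi_j\Lambda_n\le0)\le4e^{-n\beta^2/2}.$$
Stage $j$ thus contributes at most $16\beta_j^2$ to the relative entropy. By (7) and Pinsker's inequality, the data marginal of $Q$ is within $C\epsilon$ of $P_0$ in total variation.

Next let $P$ be the actual joint law of $(\xi,\tilde y)$ when $\mathcal N^{true}=f_\xi$. If the earlier decisions are correct, an adaptive probe changes $w^{[1]}$ by exactly $\delta_j(\xi_j-\mu_n)$. Consider the times up to the end of the first stage with a wrong decision, or all times if there is none. On these times, the actual conditional mean of $\tilde y$ differs from the ideal mean only by the responses to the runs and the tails of the probes outside their windows. By (8), stability and (10), the $\ell^2$ norm of the difference is always at most
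$$C\sum_j(2\nu_j+1)T_j^{-1/2}\le C\epsilon .$$

Let $P'$ use the actual mean on these times and the ideal mean afterwards. The chain rule for Gaussian shifts gives $\mathrm{KL}(P'\Vert Q)\le C\epsilon^2$. Hence $\mathrm{TV}(P',Q)\le C\epsilon$, and the $P'$-probability of any wrong decision is at most $C\epsilon$. The laws $P$ and $P'$ agree on the event that no decision is wrong. Combining these estimates,
$$\mathrm{TV}(P,Q)\le C\epsilon,\qquad\mathrm{TV}\Big(P_0,\int P_g\,d\pi\Big)\le C\epsilon. \tag{13}$$

*Step 6: Excitation.* We show that $z$ is $q$-exciting whenever (12) holds. Suppose that $g\in\mathbb K$ and $F(g)\in\ell^q$, and put $\varphi_i=g^{[i]}\circ\zeta_i$. By C.1, these functions have the regularity required in Lemma 5.

Consider a trial $(r,i,x)$ of scale $T$. The response of $g$ at local time 0 of the first run is $(H\varphi(r))_0$. The responses at local time $d_i$ of the two runs differ by
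$$h^{[i]}_{d_i}\big(g^{[i]}(x)-\varphi_i(r_0^{[i]})\big).$$
Both statements hold up to errors of at most $2\|g\|_\infty\sum_{n>T}\|h_n\|$. By (10), these errors are summable over all trials. Therefore $(H\varphi(r))_0\to0$ along the trials, and
$$\sum_{\text{trials}}\big|g^{[i]}(x)-\varphi_i(r_0^{[i]})\big|^q<\infty. \tag{14}$$
Each listed silent triple occurs infinitely often. Density, continuity and shift invariance then give
$$H\varphi(r)=0\ \ (r\in Z_a),\qquad g^{[i]}(x)=\varphi_i(f_0^{[i]}(x))\ \ \text{unless }i=1,\ x\in U. \tag{15}$$

We claim that $\varphi_1=0$. Otherwise $|\varphi_1'|\ge\theta>0$ on an open interval $V\subset(-1,1)$. The continuous function $f^{[1]}_{\hat\xi}$ equals $1$ and $-1$ on two opposite faces of $U$. It therefore maps some dyadic cube $O\subseteq U$ into the middle third of $V$. In stage $j$ we have $|c_n-f^{[1]}_{\hat\xi}(x_j)|\le2\delta_j$, so all the $c_n$ lie in $V$ when $x_j\in O$ and $j$ is large.

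If such a stage is good, then for $0\le n\le1/(16\beta_j^2)$,
$$|c_n-c_{\nu_j+n}|\ge(\tanh2-\tanh1)\,\delta_j>\delta_j/5 .$$
One of $\varphi_1(c_n)$ and $\varphi_1(c_{\nu_j+n})$ is then at distance at least $\theta\delta_j/10$ from $g^{[1]}(x_j)$. The stage contributes to (14) at least
$$\frac1{16\beta_j^2}\Big(\frac{\theta\delta_j}{10}\Big)^q\ge\frac{(\theta/10)^q}{16\gamma^2}\,\delta_j^{p/s}.$$
This contradicts (12), and proves the claim.

Lemma 5 now gives $\varphi=0$. By (15), $g$ vanishes except possibly for its first block on $U$. Finally, (14) gives $g^{[1]}(x_j)\to0$. Every nonempty open subset of $U$ contains infinitely many $x_j$, so $g=0$.

*Step 7: Excitation for every record.* The set $\mathbb G_k=\{g:\|g\|_K\le1,\ \|g\|_\infty\ge1/k\}$ is uniformly compact. When $z$ is $q$-exciting, the continuous functions $\sum_{t\le L}|F_t(g)|^q$ increase to infinity on $\mathbb G_k$, and hence do so uniformly. By Step 6, there are deterministic times $L_k$ such that the requirement
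$$\sum_{t\le L_k}|F_t(g)|^q\ge k\qquad\text{for all }g\in\mathbb G_k$$
fails with $Q$-probability at most $\epsilon2^{-k}$.

Modify the feedback law so that, at the first failure, it switches permanently to the signal of Example 1. Whether or not it switches, $z$ is $q$-exciting. By Step 5, a switch has probability at most $C\epsilon$ under $P_0$ and under $P$. Without a switch the data are unchanged. The second bound in (13) therefore holds for the modified law, with a larger $C$. Taking $\epsilon$ small completes the proof. ∎

## 7. CONVERGENCE PROPERTIES

We can now state the main result.

**Theorem 3.** Let A.1–A.5 hold.

1. Outside an event of probability zero, if $z$ is $q$-exciting for some $q>q_*$, then the estimator (3)–(5) satisfies
$$\|\hat{\mathcal N}_L-\mathcal N^{true}\|_\infty\longrightarrow0 .$$
2. Let C.1–C.3 also hold, and let $0<q\le q_*$. There is a feedback law under which $z$ is always $q$-exciting, but no estimator is consistent, even in probability, at every point of the ball $\|g\|_K\le\rho$.

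In particular, under C.1–C.3, infinite energy ($q=2$) guarantees consistent identification under all feedback laws if and only if $H(e^{\mathrm i\omega})$ has full column rank for every $\omega$.

*Proof.* For the first claim, note that $z^{[i]}$ visits every nonempty open subset of $\Omega^{[i]}$ infinitely often. Otherwise a smooth bump supported in that set, away from the origin, would have an exponentially decaying response.

Let $0<\|g\|_K\le1$. If $F_t(g)\not\to0$, then (6) holds by Lemma 6. If $F_t(g)\to0$, Lemma 4 gives $g^{[i]}(z^{[i]}_t)\to0$ for $i\notin\mathcal A$, and the visits just established force $g^{[i]}=0$. Thus $\emptyset\ne I(g)\subseteq\mathcal A$. By (2), the entropy bound in Lemma 6 holds with $\alpha=q_*-2$, so (6) holds again. Theorem 1 gives the claim.

For the second claim, take the feedback law of Theorem 2 with $\eta=1/2$. Since $\|g\|_\infty\ge1$ under $\pi$, every estimator satisfies, for every $L$,
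$$P_0\big(\|\hat{\mathcal N}_L\|_\infty\ge\tfrac12\big)+\int P_g\big(\|\hat{\mathcal N}_L-g\|_\infty\ge\tfrac12\big)\,d\pi(g)\ge\tfrac12 .$$
If the estimator were consistent throughout the ball, the left side would tend to zero by dominated convergence. ∎

**Example 2.** Take one block and $(Hw)_t=w_t-bw_{t-1}$. Then $q_*=0$ if $|b|\ne1$, including the nonminimum phase case. If $|b|=1$, then $q_*=2+p_1/s_1$.

For two scalar blocks in $W^2$ observed through their sum, $q_*=5/2$. A second sensor that observes one of the two blocks separately lowers $q_*$ to zero.

### 7.1 *Comparison with Open Loop*

The gap between $2$ and $q_*$ is caused by feedback. The next theorem is essentially the criterion of (Li, 1984). We include a proof because the comparison calls for uniform, almost sure convergence.

**Theorem 4.** Let A.1, A.2 and A.4 hold, with $z$ deterministic. Let $e$ have mean zero, and let all its finite covariance matrices be bounded by $\sigma^2I$. If $z$ is 2-exciting, some estimator converges uniformly with probability 1 for every $\mathcal N^{true}\in\mathbb K$. Under C.3, 2-excitation is also necessary.

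*Proof.* Let $\Phi_Lg=(F_t(g))_{t\le L}$, and define the ridge estimate $\tilde{\mathcal N}_L=(I+\Phi_L^*\Phi_L)^{-1}\Phi_L^*(\tilde y_t)_{t\le L}$. For $k\in\mathbb K$, put $g_L=(I+\Phi_L^*\Phi_L)^{-1}k$. Then
$$\langle k,g_L\rangle_K=\|g_L\|_K^2+|\Phi_Lg_L|^2\le\|k\|_K^2 .$$
Every weak limit point of $g_L$ has a square summable response, and is therefore zero. It follows that
$$\mathbf E\langle k,\tilde{\mathcal N}_L-\mathcal N^{true}\rangle_K^2\le(\|\mathcal N^{true}\|_K^2+\sigma^2)\,\langle k,g_L\rangle_K\to0 .$$

Let $(k_j)$ be dense in $\mathbb K$. Choose increasing times $L_n$ such that $\langle k,g_{L_n}\rangle_K\le2^{-n}$ for each of $k=k_1,\dots,k_n$. Define
$$J_L(g)=\max_{n:\,L_n\le L}\ \max_{j\le n}\ n\,|\langle k_j,\tilde{\mathcal N}_{L_n}-g\rangle_K| .$$
We may take the $k_j$ to be finite combinations of kernel sections, so that $J_L$ is continuous in the uniform norm. Since $\sum n^32^{-n}<\infty$, the cost is almost surely bounded at $\mathcal N^{true}$, and it then diverges at every other $g$. Lemma 1 applies.

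Conversely, let $g\ne0$ and $F(g)\in\ell^2$. Under C.3, the Gaussian laws $P_0$ and $P_g$ differ by a square summable shift and are equivalent. No estimator can be consistent under both. ∎

### 7.2 *Removing Measurability*

Lemma 2 does not require the predictor to be linear in $g$. Let $\|R\|_1$ be the sum of the norms of the impulse response coefficients of $R$. Let $\mathbb S$ consist of the functions in a fixed closed ball of $\mathbb K$ with Lipschitz constant at most $M$. With $\Pi$ the projection onto $\Omega$, define recursively
$$\hat w_t(g)=g\big(\Pi(\mathcal L_{zu}u+\mathcal L_{ze}\tilde y+R\hat w(g))_t\big),\qquad\hat y(g)=H\hat w(g).$$
The recursion is well defined because $R$ is strictly causal, and $\hat w(\mathcal N^{true})=w$ by (1).

**Theorem 5.** Let A.1–A.3 and A.5 hold, with $\mathcal N^{true}\in\mathbb S$ and $M\|R\|_1<1$. Let $q>2+\max_ip_i/s_i$, the maximum now being over all blocks. There is an estimator that, outside an event of probability zero, converges uniformly whenever
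$$\hat y(\mathcal N^{true})-\hat y(g)\notin\ell^q\qquad\text{for every }g\in\mathbb S\setminus\{\mathcal N^{true}\}.$$

*Proof.* Induction on $t$ gives
$$|\hat y_t(g)-\hat y_t(g')|\le\kappa'\|g-g'\|_\infty,\qquad\kappa'=\frac{\kappa}{1-M\|R\|_1}.$$
For each $l$, take a minimal $2^{-l}$-net in $\mathbb S$, of size $n_l$. For each pair $(g_1,g_2)$ in the net, use the instrument $D_{2\kappa'2^{-l}}(\hat y_t(g_1)-\hat y_t(g_2))$ with weight $l+2\log n_l$. By (2), this weight is $O(2^{\alpha l})$ with $\alpha=\max_ip_i/s_i$.

Given $g\ne\mathcal N^{true}$, choose pairs that approximate $(\mathcal N^{true},g)$. By Lemma 3, their instruments are aligned with $\hat y(\mathcal N^{true})-\hat y(g)$, and their ratios of energy to weight are unbounded. Lemmas 2 and 1 complete the proof. ∎

## 8. CONCLUSION

For measurable structures with Sobolev nonlinearities, under C.1–C.3, we have determined exactly which orders of excitation guarantee consistent identification in closed loop. Feedback leaves the open loop condition intact precisely when the whitened linear block has full column rank on the unit circle. Otherwise the order must exceed $2+\max p_i/s_i$ over the maskable blocks.

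The threshold concerns guarantees that hold for all experiments, and a particular experiment may succeed with less excitation. We have not proved the negative result for $p_i/2<s_i\le1+p_i/2$, or for inputs that cannot assign $z$. The exact order for a given structure without measurability also remains open.

## REFERENCES

Abbasi-Yadkori, Y., D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* **24**.

Barron, A.R. and T.M. Cover (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* **37**, 1034–1054.

Birman, M.Š. and M.Z. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* **2**, 295–317.

Hsu, K., K. Poolla and T. Vincent (2008). Identification of structured nonlinear systems. *IEEE Transactions on Automatic Control* **53**, 2497–2513.

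Hsu, K., T. Vincent and K. Poolla (2006). A kernel based approach to structured nonlinear system identification part II: Convergence and consistency. *Proceedings of the IFAC Symposium on System Identification.*

Khamaru, K., Y. Deshpande, T. Lattimore, L. Mackey and M.J. Wainwright (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lai, T.L., H. Robbins and C.Z. Wei (1979). Strong consistency of least squares estimates in multiple regression II. *Journal of Multivariate Analysis* **9**, 343–361.

Lai, T.L. and C.Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* **10**, 154–166.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Proceedings of Machine Learning Research* **195**, 2095–2113.

Li, K.-C. (1984). Regression models with infinitely many parameters: Consistency of bounded linear functionals. *Annals of Statistics* **12**, 601–611.

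Novara, C., T. Vincent, K. Hsu, M. Milanese and K. Poolla (2011). Parametric identification of structured nonlinear systems. *Automatica* **47**, 711–721.

Peterson, B.B. and K.S. Narendra (1982). Bounded error adaptive control. *IEEE Transactions on Automatic Control* **27**, 1161–1168.

Whitehouse, J., Z.S. Wu and A. Ramdas (2023). On the sublinear regret of GP-UCB. *Advances in Neural Information Processing Systems* **36**.

Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation. *Annals of Statistics* **9**, 501–513.

Zhou, D.-X. (2002). The covering number in learning theory. *Journal of Complexity* **18**, 739–767.
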